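# Indemnity Regulation of a Community-Rated Monopolist Insurer: Direction, Thresholds, and Welfare Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monopolist insurer faces a continuum of privately informed agents and may sell only one contract. A regulator may fix the indemnity but not the premium. Braouezec and Cagnol found numerically that the regulator requires more coverage than the insurer would choose. We prove this for constant absolute risk aversion (CARA) and every Beta distribution of risk. When the average probability of damage is convex, we also prove it whenever the claim frequency of the unregulated pool does not exceed a threshold. The threshold is 1/2 under CARA, and this is best possible. A threshold of 1/6 suffices under constant relative risk aversion if the loss is at most half of wealth, and every smooth risk-averse utility admits a positive threshold. Under the same convexity condition, fixing the indemnity secures a share $(1-2a)/(e(1-a))$ of the welfare of any break-even contract with claim frequency $a$, whereas the unregulated share can be arbitrarily small. We also prove Braouezec and Cagnol's convexity conjecture for Beta distributions.

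## 1. Introduction

Under community rating, all policyholders pay the same premium whatever their risk. Braouezec and Cagnol [4] observe that a monopolist can undo such a rule by screening with a menu. They therefore study the model of Stiglitz [14] with an insurer restricted to a single contract. Since marginal cost pricing would create a deficit, they propose a light form of regulation: the regulator fixes the indemnity, and the insurer then sets the premium freely.

Their main policy finding is numerical. With CARA utility and Beta distributed risk, the regulator chooses a higher indemnity than the unregulated insurer, by about 10% in their calibration. They report that they have no theoretical result on the regulator's problem.

The direction is not obvious, because two forces are opposed. The average policyholder is riskier than the marginal one and values extra coverage more, which argues for a higher indemnity. But the insurer may answer a higher indemnity with a premium that drives the best risks out of the pool. The two effects can cancel to first order, and either can prevail.

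The present paper determines the direction in a broad class of markets. Let $A(\theta)$ be the average probability of damage among agents whose risk is at least $\theta$. The *claim frequency* of a contract is the value of $A$ at its marginal buyer. Theorem 1 shows that every optimal mandate strictly exceeds the monopolist's indemnity in each of the following cases.

| Preferences | Distribution of risk | Unregulated claim frequency |
|---|---|---|
| CARA | any Beta distribution | unrestricted |
| CARA | $A$ convex | at most $1/2$ |
| a class containing constant relative risk aversion (CRRA) with a loss of at most half of wealth | $A$ convex | at most $1/6$ |
| any smooth $U$ with $U'>0>U''$ | $A$ convex | at most a positive constant independent of the distribution |

The first three rows hold at every level of risk aversion, and the first covers the whole family simulated in [4]. Convexity of $A$ is the hypothesis used in [4] to obtain a unique premium. We prove the conjecture made there that it holds for Beta distributions with $\alpha>1$. The empirical claim probabilities quoted in [4, Section 7.2] range from 0.021 to 0.084, well below the explicit thresholds.

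The constant $1/2$ cannot be increased (Proposition 3). Just above it, there are CARA markets with uniformly distributed risk in which the regulator should *reduce* coverage.

Theorem 2 measures the value of the instrument. When $A$ is convex, fixing the indemnity secures an explicit share of the welfare available to a regulator who also controls the premium but must break even. This share does not depend on the utility function and tends to $1/e$ as claims become rare. No positive share is guaranteed without regulation.

Section 2 discusses earlier work. Sections 3 and 4 set out the model, and Section 5 derives the insurer's response to a mandate. Sections 6 and 7 contain the two theorems. Most proofs are in the appendices.

## 2. Brief Literature Review

*Quality regulation.* Spence [13] and Sheshinski [12] showed that a monopolist's quality can be too high or too low. At a given quantity, the sign depends on the gap between the average and the marginal buyer's valuation of quality. Spence also considered a regulator who controls quality alone, and related the answer to how the firm's share of surplus varies with quality. We use this idea in Lemma 6 and Proposition 3. Besanko, Donnenfeld and White [3] study quality standards for a screening monopolist. Zou [16] studies capacity floors when output is left to the firm. In these models, the cost of a sale does not depend on who buys.

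*Selection markets.* The unrestricted monopoly menu is analyzed in [14] and [5], and conditions for no trade in [7]. Veiga and Weyl [15] derive the conditions governing the design of a single product under selection. Mahoney and Weyl [10] study market power for a fixed product. Levy and Veiga [9] study the regulation of coverage under perfect competition. Gottlieb and Sandmann [6] study public coverage and subsidies when insurers with market power offer menus. The problem considered here is the one posed in [4], and we know of no earlier theorem giving its direction.

*Methods.* Comparison with an exponential law is a standard tool of reliability theory [2]. The factor $1/e$ under a monotone hazard rate is familiar from auction theory [1, 8]. Our proof of the convexity conjecture differentiates a Riccati equation, in the spirit of Sampford's treatment of the normal hazard rate [11].

## 3. The Single-Contract Model

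### 3.1. Assumptions

Each agent has wealth $W_0$ and loses $L\in(0,W_0]$ with a privately known probability $\theta$. The common utility function $U$ is infinitely differentiable near $[W_0-L,W_0]$, with $U'>0>U''$. Absolute risk aversion is $\lambda=-U''/U'$.

Types have a distribution $F$ with support $[0,b]$, where $b\le1$. Its density $f$ is positive and continuously differentiable on $(0,b)$. For $\theta<b$, the symbol $\mathbb E$ denotes expectation over the type $x$ conditional on $x\ge\theta$. Let

$$Q=1-F,\qquad H=f/Q,\qquad A(\theta)=\mathbb E[x],\qquad m(\theta)=A(\theta)-\theta,\qquad \Delta=x-\theta .$$

A bar denotes a complement, so that $\bar\theta=1-\theta$. We use the odds $z=\theta/\bar\theta$ and the log-odds $y=\ln z$. The subscripts $\theta,y,R$ on a function denote partial derivatives, with $\partial_y=\theta\bar\theta\,\partial_\theta$.

### 3.2. Willingness-to-Pay, Profit, and Social Welfare

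Put $\varphi(s)=U(W_0)-U(W_0-s)$ and $\psi(s)=U(W_0-L+s)-U(W_0-L)$. The willingness-to-pay $P=P(\theta,R)$ for an indemnity $R\in[0,L]$ solves

$$\bar\theta\,\varphi(P)=\theta\,\psi(R-P).\tag{1}$$

By the implicit function theorem, $P$ is smooth on $[0,1]\times[0,L]$. It satisfies $P(0,R)=P(\theta,0)=0$ and $P(1,R)=R$.

At the premium $P(\theta,R)$, the types $x\ge\theta$ buy. As in [4], profit, policyholder surplus and social welfare are

$$\Pi=Q\,(P-RA),\qquad \mathrm{SP}=Q\,\mathbb E[P(x,R)-P(\theta,R)],\qquad \mathrm{SW}=\Pi+\mathrm{SP}.\tag{2}$$

We assume throughout that some contract is strictly profitable. The unregulated insurer chooses a maximizer $(\theta^*,R^*)$ of $\Pi$.

### 3.3. The Marginal Value of Coverage

We denote the average and marginal values of coverage, and the gaps between them and $\theta$, by

$$p=P/R,\qquad q=P_R,\qquad g=p-\theta,\qquad k=q-\theta,\qquad j=p-q.\tag{3}$$

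Risk aversion without and with damage is $\lambda_0=\lambda(W_0-P)$ and $\lambda_1=\lambda(W_0-L+R-P)$. Set

$$\omega=\lambda_0P_y,\qquad \delta=(\lambda_1-\lambda_0)P_y,\qquad c=q(1+\delta).\tag{4}$$

Under CARA, $\delta=0$ and $c=q$. Finally, define the elasticities

$$\eta_0=\frac{P\varphi'(P)}{\varphi(P)}>1,\qquad \eta_1=\frac{(R-P)\psi'(R-P)}{\psi(R-P)}<1,$$

and let $X=q\eta_0+\bar q\eta_1$.

**Lemma 1.** *For $0<\theta<1$ and $0<R\le L$,*

$$q_y=\bar qc,\qquad P_y\,q_R=-q\bar q(\omega+\bar q\delta),\qquad P_{yy}/P_y=\bar q-c-\omega,\tag{5}$$

$$p=q\eta_0/X,\qquad p_y=q\bar q/X,\qquad j=q\bar q(\eta_0-\eta_1)/X.\tag{6}$$

*The function $P$ is strictly increasing and strictly concave in each of $\theta$ and $R$. Moreover, $\omega+q\delta>0$ and $\theta\le q<p$, with $q=\theta$ exactly when $R=L$.*

Our explicit thresholds concern the following class of preferences.

**Definition 1.** *The utility function is* moderate *if $\lambda$ is nonincreasing and convex on $[W_0-L,W_0]$ and $\lambda(W_0-L)\le2\lambda(W_0)$.*

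Every CARA utility is moderate. So is every CRRA utility when $L\le W_0/2$, whatever its coefficient.

**Lemma 2.** *If $U$ is moderate, then:*

(i) $0\le\delta\le\min(\omega,\bar q)$ *and* $\omega\le2\bar q$.

(ii) $\eta_0^2(\bar q-\omega)\le\bar q$ *and* $\eta_1^2(q+\omega+\delta)\le q\le\eta_1(q+\omega)$.

(iii) $j\le\omega$ *and* $p_y\ge q\bar q+j(1-2q-\omega)\ge\theta\bar\theta+g(1-\theta-q-\omega)$.

(iv) *For $x\ge\theta$, with equality under CARA,*

$$q(x,R)-q(\theta,R)\ge\frac{\bar qc\,\Delta}{\theta\bar\theta+(c-\theta)\Delta}.$$

## 4. The Average Probability of Damage

Differentiating $QA=\int_\theta^b xf(x)\,dx$ gives $A'=Hm>0$. In log-odds, the relevant features of the distribution are

$$h=\theta\bar\theta H,\qquad \chi=h_y/h,\qquad w=\theta\bar\theta/m.\tag{7}$$

Here $h$ is the hazard rate of $y$. Note that $w\ge\theta$, because $m\le\bar\theta$.

**Lemma 3.** (i) *If $A$ is convex on $[0,b)$, then $m$ is nonincreasing, $H$ is nondecreasing, and*

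$$h\le w,\qquad \chi+h\ge w+1-2\theta,\qquad \mathbb E[\Delta^2]\le2m^2 .$$

(ii) *If $F$ is $\mathrm{Beta}(\alpha,\beta)$ and $n=\alpha+\beta$, then $h=nA-\alpha$ and $\chi=nm$.*

The next result, proved in Appendix B, is Conjecture 1 of [4]. For $\alpha=1$, the function $A(\theta)=\theta+\bar\theta/(\beta+1)$ is affine.

**Proposition 1.** *For every Beta distribution with $\alpha>1$ and $\beta>0$, we have $A''>0$ on $(0,1)$.*

## 5. The Insurer's Response to a Mandated Indemnity

Let $I$ be the set of indemnities at which a positive profit is possible. Since $p$ decreases in $R$, this is an interval with left endpoint $0$, relatively open in $(0,L]$. For $R\notin I$, the insurer sells nothing.

Since $\Pi_y=RQ\,(p_y-hg)$, the first-order condition for the premium is

$$hg=p_y.\tag{8}$$

At a solution of (8), define

$$K=\bar qc-hk,\qquad D=\chi+h-\frac{\theta\bar\theta}{g}-\bar q+c+\omega,\qquad J=\mathbb E[q(x,R)]-q.\tag{9}$$

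Lemma 3(i) gives the first bound below. Equation (8) and Lemma 2(iii) give the second.

$$D\ge w-\theta\bar\theta/g+2k+\omega+q\delta\qquad\text{if $A$ is convex},\tag{10}$$

$$D\ge\chi+c-\theta\qquad\text{if $U$ is moderate}.\tag{11}$$

**Proposition 2.** *Suppose that $A$ is convex, or that $U$ is CARA and $F$ is Beta. For each $R\in I$, the insurer has a unique optimal threshold $\theta^*_R$. It is continuously differentiable in $R$, and $D>0$ there. With hats denoting values at $(\theta_R^*,R)$,*

$$P_\theta\frac{d\theta_R^*}{dR}=\frac KD,\qquad \widehat\Pi'=Q\,(k-m),\qquad \widehat{\mathrm{SP}}'=Q\Big(J-\frac KD\Big).\tag{12}$$

*If $U$ is moderate, then $K>0$. The function $\widehat{\mathrm{SW}}$, extended by zero outside $I$, attains its maximum.*

We call a maximizer of $\widehat{\mathrm{SW}}$ an *optimal mandate*. The last formula in (12) displays the two opposing forces. The term $J$ is Spence's gap between the average and the marginal valuation of coverage. The term $K/D$ is the part of the premium increase that exceeds the marginal buyer's valuation.

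## 6. Choice of the Indemnity: The Insurer versus the Regulator

### 6.1. The Main Result

**Theorem 1.** *Let $(\theta^*,R^*)$ maximize profit. Suppose that one of the following holds.*

(a) *$U$ is CARA and $F$ is $\mathrm{Beta}(\alpha,\beta)$ with any $\alpha,\beta>0$.*

(b) *$U$ is CARA, $A$ is convex, and $A(\theta^*)\le1/2$.*

(c) *$U$ is moderate, $A$ is convex, and $A(\theta^*)\le1/6$.*

(d) *$A$ is convex and $A(\theta^*)\le\tau$, where $\tau>0$ is the constant of Lemma 6, which depends only on $(U,W_0,L)$.*

*Then $R^*<L$,*

$$\widehat{\mathrm{SW}}(R)<\widehat{\mathrm{SW}}(R^*)\ \text{ for all }R<R^*,\qquad\text{and}\qquad\widehat{\mathrm{SW}}'(R^*)>0 .$$

*Consequently, every optimal mandate strictly exceeds $R^*$ and strictly raises both social welfare and policyholder surplus.*

The proof rests on three lemmas. The first says that welfare rises with the indemnity whenever profit does not fall.

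**Lemma 4.** *Let $R\in I$. Assume (a), or assume (b) or (c) with $\theta_R^*$ in place of $\theta^*$. If $k\ge m$ at $(\theta_R^*,R)$, then*

$$K/D<J+k-m.\tag{13}$$

*If $k=m$, then also*

$$K/D<\bar qc/(w+c-\theta).\tag{14}$$

The second turns this local comparison into a global one.

**Lemma 5.** *Under the assumptions of Lemma 4, if $k=m$, then $k-m$ has a strictly negative derivative along the curve $R\mapsto(\theta_R^*,R)$.*

For general preferences, we work instead with the ratio of surplus to profit.

**Lemma 6.** *For each $(U,W_0,L)$ there is $\tau>0$ with the following property. If $A$ is convex, $R\in I$ and $\theta_R^*\le\tau$, then both $\theta_R^*$ and $\widehat{\mathrm{SP}}/\widehat\Pi$ have strictly positive derivatives at $R$.*

*Proof of Theorem 1 —* If $L\in I$, then $\widehat\Pi'(L)=-Qm<0$. Hence $R^*$ is interior to $I$, and $k=m$ at $R^*$.

In cases (a)–(c), Proposition 2 shows that $\theta_R^*$ increases with $R$. The bound on the claim frequency therefore holds on all of $(0,R^*]$. By Lemma 5, $k-m$ has a negative derivative at each of its zeros in this interval. So $R^*$ is its only zero, and $k>m$ on $(0,R^*)$. By (12) and (13), $\widehat{\mathrm{SW}}'>0$ on $(0,R^*]$.

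In case (d), Lemma 6 shows that $\theta_R^*$ cannot reach the level $\theta^*<\tau$ from above as $R$ increases. Hence $\theta_R^*\le\theta^*$ on $(0,R^*]$, and $\widehat{\mathrm{SP}}/\widehat\Pi$ has a positive derivative there. Both inequalities follow from

$$\widehat{\mathrm{SW}}=\widehat\Pi\,\big(1+\widehat{\mathrm{SP}}/\widehat\Pi\big)$$

and the fact that $R^*$ maximizes $\widehat\Pi$.

An optimal mandate thus raises welfare. It cannot raise profit, so it raises policyholder surplus. □

**Corollary 1.** *With CARA utility and any Beta distribution, the unregulated contract is unique. Every optimal mandate has a higher premium and a lower take-up rate than this contract, and can be implemented as a minimum indemnity.*

*Proof —* Lemma 5 applies on all of $I$, so $\widehat\Pi$ strictly increases up to $R^*$ and strictly decreases afterwards. A floor in $I$ above $R^*$ therefore binds. Since $K>0$, both $\theta_R^*$ and $P(\theta_R^*,R)$ strictly increase. □

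This proves all the signs in Table 1 of [4]. The gain to policyholders is an aggregate one, since the safest among them leave the pool.

### 6.2. When the Regulator Should Reduce Coverage

**Proposition 3.** *Let $F$ be uniform on $[0,b]$ with $1/2<b<1$, so that $A$ is affine and $A(\theta^*)<b$. For CARA utility with $\lambda$ small enough, every optimal mandate is strictly below every profit-maximizing indemnity. Hence the constant $1/2$ in Theorem 1(b) is best possible.*

**Remark 1.** Some restriction on the distribution is needed even for rare losses. Take any $U$ and, departing from our density assumption, two types $0<\theta_1<\theta_2<1$. Let $s$ be the share of $\theta_2$.

The profit from serving only $\theta_2$ strictly increases in $R$ and in $s$, and this option leaves no surplus to policyholders. The best profit from pooling is nonincreasing in $s$. It is the larger of the two at $s=0$ and the smaller at $s=1$, so they are equal at some $s_0\in(0,1)$.

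At $s_0$, the best pooling indemnity $R_1$ is below $L$, because $q(\theta_1,L)=\theta_1$ is below the mean risk. At $R_1$ the insurer strictly prefers pooling, which leaves a positive surplus to $\theta_2$. For $s$ slightly above $s_0$, the unregulated insurer sells full coverage to $\theta_2$ alone, while mandating $R_1<L$ gives strictly higher welfare.

## 7. How Much Does Indemnity Regulation Achieve?

The usual second-best benchmark lets the regulator choose both premium and indemnity, subject to $\Pi\ge0$. The next result compares indemnity regulation with every contract available to such a regulator.

**Theorem 2.** (i) *Let $A$ be convex and $U$ be arbitrary. Let $\theta_0<b$ and $R>0$ satisfy $\Pi(\theta_0,R)\ge0$, and put $a=A(\theta_0)$. Then*

$$\widehat{\mathrm{SW}}(R)\ge\frac1e\cdot\frac{1-2a}{1-a}\cdot\mathrm{SW}(\theta_0,R).$$

*The factor $1/e$ cannot be increased.*

(ii) *For every $M$, there are a utility function and a distribution $\mathrm{Beta}(1,\beta)$ for which $\max_R\widehat{\mathrm{SW}}(R)>M\cdot\mathrm{SW}(\theta^*,R^*)$ at every profit-maximizing contract. The claim frequency can be taken arbitrarily small.*

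Thus, when $A$ is convex and claims are rare, letting the insurer choose the premium costs a bounded factor of welfare. Letting it also choose the indemnity can cost an unbounded factor.

## 8. Conclusion

The numerical finding of [4] holds throughout the CARA–Beta family. When the average probability of damage is convex and claims are sufficiently infrequent, it holds for every smooth risk-averse utility. Under CARA, the sharp threshold for the convex class is a claim frequency of one half.

We do not claim that $1/6$ is sharp for moderate utilities. For CRRA utility with a loss above half of wealth, we have only the utility-dependent threshold of Theorem 1(d). The case in which agents also differ in risk aversion remains open.

## Appendix A. Proofs

**Proof of Lemma 1** — Equation (1) reads $y=\ln\varphi(P)-\ln\psi(R-P)$. Differentiating in $y$ and in $R$ gives

$$P_y=\bar q\,\frac{\varphi}{\varphi'}=q\,\frac{\psi}{\psi'}>0,\qquad \frac q{\bar q}=z\,\frac{U'(W_0-L+R-P)}{U'(W_0-P)}.\tag{A.1}$$

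Thus $\theta\le q<1$, with $q=\theta$ exactly when $R=L$.

The derivatives of $\ln(q/\bar q)$ in $y$ and $R$ are $1+\delta$ and $-(\bar q\lambda_1+q\lambda_0)$. This gives the first two formulas in (5). It also gives $q_R<0$, and hence $q<p$. Logarithmic differentiation of $P_y=\bar q\varphi/\varphi'$ gives the third formula.

Next, $\omega+q\delta=(\bar q\lambda_0+q\lambda_1)P_y>0$. Therefore $\partial_y\ln P_\theta=-2k-\omega-q\delta<0$, which is strict concavity in $\theta$.

Finally, (A.1) gives $P=P_y\eta_0/\bar q$ and $R-P=P_y\eta_1/q$. Adding them yields $R=P_yX/(q\bar q)$, and (6) follows. □

**Proof of Lemma 2** — Write $W_1=W_0-L+R-P$. Then

$$\frac{\varphi}{\varphi'}=\int_0^P\exp\Big(-\int_{W_0-P}^{W_0-P+s}\lambda\Big)ds,\qquad \frac{\psi}{\psi'}=\int_0^{R-P}\exp\Big(\int_{W_1-s}^{W_1}\lambda\Big)ds.\tag{A.2}$$

(i) The first formula and (A.1) give $P_y\le\bar q/\lambda(W_0)$. Combine this with $0\le\lambda_1-\lambda_0\le\lambda(W_0)\le\lambda_0\le2\lambda(W_0)$.

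(ii) We use the inequalities $\sqrt t\le(t-1)/\ln t\le(1+t)/2$ for $t>0$.

In the first integral of (A.2), $\lambda\le\lambda_0$. With $o=\omega/\bar q$ we have $\lambda_0P=o\eta_0$, so $o\ge1-e^{-o\eta_0}$. If $o<1$, this gives $\eta_0\le-\ln(1-o)/o\le(1-o)^{-1/2}$. If $o\ge1$, the first claim is trivial.

In the second integral, $\lambda_1\le\lambda\le2\lambda_0$. With $o_1=(\omega+\delta)/q$ and $o_2=2\omega/q$, this gives $o_1\ge e^{o_1\eta_1}-1$ and $o_2\le e^{o_2\eta_1}-1$. Hence $(1+o_2/2)^{-1}\le\eta_1\le(1+o_1)^{-1/2}$.

(iii) If $\omega\ge\bar q$, then $j\le\omega$ because $p<1$. Otherwise $\eta_0\le\eta_0^2\le\bar q/(\bar q-\omega)$, and so

$$\frac p{\bar p}=\frac{q\eta_0}{\bar q\eta_1}\le\frac{q+\omega}{\bar q-\omega}.$$

This again gives $j\le\omega$.

By (6), the first bound on $p_y$ is equivalent to $\eta_0(\bar q-\omega)+\eta_1(q+\omega)\le1$. By (ii), $\eta_1(q+\omega)\le\sqrt{q(q+\omega)}\le q+\omega/2$. In the same way, $\eta_0(\bar q-\omega)\le\bar q-\omega/2$ when $\omega<\bar q$. When $\omega\ge\bar q$, this last inequality follows from $\eta_0\ge1$. Adding proves the first bound. The difference between the two bounds in (iii) is $k(\omega-j)\ge0$.

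(iv) Fix $R$ and let $M=q/\bar q$. Then $M_z=(1+\delta)M/z$. Convexity of $\lambda$ makes $\lambda_1-\lambda_0$ nondecreasing in $y$, so (5) gives $\delta_y\ge\delta(\bar q-c-\omega)$. Therefore, by (i),

$$\partial_yM_z=\frac Mz\big[\delta(1+\delta)+\delta_y\big]\ge\frac Mz\,\delta\,(2\bar q+\bar q\delta-\omega)\ge0.$$

So $M$ is convex in $z$, and it is linear under CARA. Let $u=z(x)/z(\theta)-1=\Delta/(\theta\bar x)$. The tangent inequality $M(x)\ge M(\theta)[1+(1+\delta)u]$ is equivalent to

$$q(x,R)-q\ge\bar q\,\frac{cu}{1+cu},\tag{A.3}$$

which is (iv). □

**Proof of Lemma 3** — (i) The function $m$ is convex and positive, and it tends to $0$ at $b$. It is therefore nonincreasing. Hence $A'\le1$, and $H=A'/m$ is nondecreasing. Since $h=wA'$, we get $h\le w$ and

$$\chi=1-2\theta+w-h+\theta\bar\theta A''/A'\ge1-2\theta+w-h.$$

Finally, $Q(\theta)\,\mathbb E[\Delta^2]=2\int_\theta^bmQ\le2m(\theta)\int_\theta^bQ=2m(\theta)^2Q(\theta)$.

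(ii) The density of the log-odds is proportional to $x^\alpha\bar x^\beta$. Its logarithmic derivative with respect to the log-odds is $\alpha-nx$. Integrating over the tail gives $-h=\alpha-nA$. Hence $\chi=h+\alpha-n\theta=nm$. □

**Proof of Proposition 2** — For $R\in I$, every maximizer is interior, because $\Pi(0,R)<0=\Pi(b,R)$. Let

$$\Phi=\ln h+\ln(P-R\theta)-\ln P_y .$$

Then $\Pi_y$ has the sign of $-\Phi$. At a zero of $\Phi$, (5) and (8) give $\Phi_y=D$ and $\Phi_R=-K/P_y$.

If $A$ is convex, then $P-RA$ is strictly concave, so the profitable thresholds form an interval. On it $g>m$, and (10) gives $D>0$ at every zero of $\Phi$. In the CARA–Beta case, (11) gives $D\ge nm+k>0$ at every zero in $(0,1)$. In both cases the relevant interval contains exactly one zero. The implicit function theorem and differentiation of (2) now give (12).

By (6) and (8),

$$\frac1h=\frac{p\bar\theta-\bar p\theta}{p_y}=\frac{\eta_0\bar\theta}{\bar q}-\frac{\eta_1\theta}{q}>\frac{k}{q\bar q}.\tag{A.4}$$

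So $hk<q\bar q$, and $K>0$ whenever $\delta\ge0$.

It remains to prove that the maximum is attained. The function $\widehat{\mathrm{SW}}$ is continuous and positive on $I$, and it tends to $0$ as $R\to0$. Suppose that $R'=\sup I\notin I$. Any limit point $\theta'$ of $\theta_R^*$ as $R\uparrow R'$ maximizes $\Pi(\cdot,R')$, with value $0$. We claim that $\theta'=b$. Suppose not.

- If $A$ is convex, the strictly concave function $P-R'A$ is nonnegative at $\theta'$ and at $b$. It is then positive between them, contradicting $R'\notin I$.
- In the Beta case, $\theta'$ is the only zero of $\Phi$. Then $\Pi$ strictly decreases on $(\theta',1)$, contradicting $\Pi(1,R')=0$.

Thus $\widehat{\mathrm{SW}}\to0$ at $R'$, and the maximum is attained. □

**Proof of Lemma 4** — Case (a) is treated in Appendix B.2. In cases (b) and (c), put

$$v=w+2(c-\theta),\qquad J_0=\frac{\bar qc}{v},\qquad \Sigma=\frac K{J_0}-D=v-\frac{hkv}{\bar qc}-D .$$

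By Lemma 2(iv), the Cauchy–Schwarz inequality and Lemma 3(i),

$$J\ge\frac{\bar qc\,m^2}{\theta\bar\theta m+(c-\theta)\mathbb E[\Delta^2]}\ge J_0 .$$

Also $J_0\le\bar qc/(w+c-\theta)$. Both (13) and (14) therefore follow once we show that $K/D<J_0+k-m$. Now $K/D=J_0+\Sigma J_0/D$ and $k-m=q-A\ge0$. So it suffices to prove

$$\Sigma<0,\qquad\text{or else}\qquad \Sigma<q-A\ \text{ and }\ J_0\le D.\tag{A.5}$$

Since $k\ge m$, we have $kv>kw\ge\theta\bar\theta$. By (11) and Lemma 3(i),

$$D\ge(w-h)+(1-2\theta)+(c-\theta),\tag{A.6}$$

where all three terms are nonnegative. Substituting in the definition of $\Sigma$ gives

$$\Sigma\le c+\theta-1+h\Big(1-\frac{kv}{\bar qc}\Big).\tag{A.7}$$

*Case (b).* Here $c=q$. Note that $q\bar q-\theta\bar\theta=k(1-\theta-q)$.

If $\theta+q\le1$, then (A.7) and (A.4) give

$$\Sigma<q+\theta-1+\frac{hk}{q\bar q}(1-\theta-q)\le0 .$$

If $\theta+q>1$, then $q\bar q<\theta\bar\theta<kv$. Hence $\Sigma<q+\theta-1<q-A$, because $\theta<A\le1/2$. Moreover $J_0<\theta\bar\theta/w=m\le k\le D$. This proves (A.5).

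*Case (c).* Since $A\le1/6$, we have $\bar\theta-2m\ge2/3$, and so $w\ge2\theta$. Thus $v\ge2c$ and $J_0\le1/2$, while (A.6) gives $D\ge2/3$. It remains to show that $\Sigma<q-A$.

Suppose first that $q\ge1/3$. We have $k/m\ge q/A\ge6q$ and $c\le2q$, so

$$k(w-2\theta)=\theta\,\frac km\,(\bar\theta-2m)\ge4\theta q\ge2\theta c .$$

Hence $kv\ge2\theta c+2kc=2qc\ge\bar qc$. By (A.7) and $q\delta\le q\bar q\le1/4$,

$$\Sigma\le q+\tfrac14+\tfrac16-1<q-A .$$

Suppose now that $q<1/3$. Inequality (10) reads $D\ge v-\theta\bar\theta/g+\omega-q\delta$. Using $h=p_y/g$, formula (6) and $kv>\theta\bar\theta$, we obtain

$$\Sigma<q\delta-\omega+\frac{\theta\bar\theta}{g}\Big(1-\frac1{X(1+\delta)}\Big).$$

Put $s=\omega-q\delta+q-A$, which is positive by Lemma 2(i). We must show that the last term of this display is at most $s$. This is clear if that term is nonpositive. Otherwise, we may replace $\theta\bar\theta/g$ by the larger number $q\bar q/j=X/(\eta_0-\eta_1)$. It then suffices to prove

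$$(1+\delta)\big[t\eta_0+(1-t)\eta_1\big]\le1,\qquad\text{where } t=q-s=A+q\delta-\omega\le\frac{1-4\omega}6 .\tag{A.8}$$

By Lemma 2(i)–(ii) and $q<1/3$,

$$(1+\delta)^2\eta_1^2\le\frac{1+3\delta}{1+3\delta+3\omega}\le1-\frac{3\omega}{1+6\omega}.$$

If $t\le0$, the bracket in (A.8) is at most $\eta_1$, and we are done. If $t>0$, then $\omega<1/4$, and Lemma 2 and the last display give

$$(1+\delta)\eta_1\le1-\frac{3\omega}5,\qquad (1+\delta)\eta_0\le\frac{1+\omega}{1-3\omega/2}=1+\frac{5\omega/2}{1-3\omega/2}.$$

The left side of (A.8) is then at most

$$1+\frac{1-4\omega}{6}\cdot\frac{5\omega/2}{1-3\omega/2}-\frac56\cdot\frac{3\omega}5\le1+\frac{5\omega}{12}-\frac\omega2<1.\qquad\square$$

**Proof of Lemma 5** — We have $k-m=q-A$. At $k=m$, we also have $q_y-A_y=\bar qc-hm=K$. By (5) and (12),

$$P_y\,\frac{d(q-A)}{dR}=\frac{K^2}D-q\bar q(\omega+\bar q\delta).$$

In view of (14) and $K>0$, it is enough to show that

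$$(1+\delta)K\le(\omega+\bar q\delta)(w+c-\theta).\tag{A.9}$$

By (8), Lemma 2(iii) and $\theta\bar\theta=kw$,

$$q\bar q-hk\le\frac jg\big(\theta\bar\theta+k^2+k\omega\big)=\frac{jk}{j+k}(w+k+\omega)\le\frac{\omega kw}{\omega+k}+\omega k .$$

Hence

$$K\le\frac{\omega kw}{\omega+k}+\omega k+q\bar q\delta .$$

Multiply each term by $1+\delta$. The first becomes at most $\omega w$, since $\delta k\le\omega$. The second becomes at most $\omega(k+q\delta)=\omega(c-\theta)$. The third becomes $\bar q\delta c$, which is at most $\bar q\delta(w+c-\theta)$. Adding gives (A.9). □

**Proof of Lemma 6** — All constants in this proof depend only on $(U,W_0,L)$. The functions $p$ and $\iota=-p_R$ are smooth on $[0,1]\times[0,L]$ and vanish at $\theta=0$. Also $j=R\iota$. By (1), $p_\theta(0,R)=\psi(R)/(RU'(W_0))$, and so

$$\iota_\theta(0,R)=-\frac1{U'(W_0)}\int_0^1s\,\psi''(sR)\,ds>0\qquad\text{on }[0,L].$$

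Thus $\iota_\theta$ is bounded below by a positive constant for small $\theta$.

By (8),

$$\frac{gK}{\theta\bar\theta}=gq_\theta-kp_\theta=jp_\theta-gj_\theta=R\big(\theta\iota_\theta+O(\theta^2)\big).$$

So $K>0$ for small $\theta$, which proves the first claim. Put $r=p-A=g-m>0$. By (10), $D\ge\theta\bar\theta r/(mg)$. Hence

$$rK/D\le m(jp_\theta-gj_\theta).$$

Let $B=\mathbb E[p(x,R)]-p$, so that $\widehat{\mathrm{SP}}=RQB$ and $\widehat\Pi=RQr$. By (12), the derivative of their ratio has the sign of

$$r(J-K/D)-(k-m)B=jB-r\,\mathbb E[j(x,R)-j]-rK/D .$$

Let $C$ bound $|p_{\theta\theta}|$ and $|\iota_{\theta\theta}|$. By Taylor's formula and $\mathbb E[\Delta^2]\le2m^2$, this expression is at least

$$j(mp_\theta-Cm^2)-r(mj_\theta+CRm^2)-m(jp_\theta-gj_\theta)=Rm^2(\iota_\theta-C\iota-Cr).$$

Since $\iota=O(\theta)$ and $0<r<p=O(\theta)$, it is positive for small $\theta$. □

**Proof of Proposition 3** — By (A.1), $q=\theta e^{\lambda(L-R)}/(\bar\theta+\theta e^{\lambda(L-R)})$. Hence $p=\int_0^1q(\theta,tR)\,dt$ is smooth in $(\theta,R,\lambda)$, including at $\lambda=0$, and

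$$p=\theta+\lambda\theta\bar\theta(L-R/2)+O(\lambda^2).$$

Put $s=b-\theta$. Condition (8) becomes $g=sp_\theta$. For small $\lambda$, the implicit function theorem gives a solution that is smooth in $(R,\lambda)$ for $R\in[0,L]$, with

$$s=\lambda b(1-b)(L-R/2)+O(\lambda^2).$$

At this solution $p-A=s(p_\theta-1/2)>0$, so it is $\theta_R^*$. Therefore

$$\frac{\widehat{\mathrm{SP}}}{\widehat\Pi}=\frac{\int_0^1(1-t)\,p_\theta(\theta+ts,R)\,dt}{p_\theta(\theta,R)-1/2}=1-\lambda(1-2b)(L-R/2)+O(\lambda^2).$$

The middle expression is smooth in $(R,\lambda)$. Its derivative in $R$ is thus $\lambda(1-2b)/2+O(\lambda^2)$, uniformly in $R$, and this is negative for small $\lambda$. At any profit maximizer $R^*$, it follows that $\widehat{\mathrm{SW}}'(R^*)<0$ and that $\widehat{\mathrm{SW}}(R)<\widehat{\mathrm{SW}}(R^*)$ for all $R>R^*$. □

**Proof of Theorem 2** — *The lower bound.* The average profit $\mathcal R=P-RA$ is strictly concave in $\theta$ and nonnegative at $\theta_0$ and $b$. So $R\in I$. Write $\theta_1=\theta_R^*$ and $G(x)=P(x,R)-Rx\ge0$. Since $\mathrm{SW}(\theta,R)=\int_\theta^bGf$, we may assume that $\theta_1>\theta_0$.

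The first-order condition is $\mathcal R'(\theta_1)=H(\theta_1)\mathcal R(\theta_1)$. Concavity and $\mathcal R(\theta_0)\ge0$ then give $\theta_1-\theta_0\le1/H(\theta_1)$. By Lemma 3(i),

$$Q(\theta_1)\ge Q(\theta_0)/e,\qquad A(\theta_1)-a\le\frac{A'(\theta_1)}{H(\theta_1)}=m(\theta_1)\le m(\theta_0)\le a .$$

The function $G$ is concave with $G(1)=0$, so $G(x)/\bar x$ is nondecreasing. The ratio $\mathrm{SW}/(Q\bar A)$ is the mean of this function over $[\theta,b]$ with weight $\bar xf(x)$. It is therefore nondecreasing in $\theta$. Comparing its values at $\theta_0$ and $\theta_1$ gives the bound.

*A limiting market.* Let $L=1$ and $U'(W_0)=1$, and let $F$ be $\mathrm{Beta}(1,\beta)$. Then $P=\theta\psi(R)+O(\theta^2)$, $Q=\bar\theta^{\beta}$ and $m=\bar\theta/(\beta+1)$. Set $\theta=s/\beta$, and extend $\Pi$ and $\mathrm{SW}$ by zero for $s\ge\beta$. As $\beta\to\infty$, uniformly on the compact set $(s,R)\in[0,\infty]\times[0,1]$,

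$$\beta\Pi\to e^{-s}\big[s\psi(R)-(s+1)R\big],\qquad \beta\,\mathrm{SW}\to(s+1)e^{-s}\big[\psi(R)-R\big].\tag{A.10}$$

Now take any concave piecewise linear $\psi$ with $\psi(0)=0$ and slopes above $1$. It is a uniform limit of smooth functions $\psi_i$ with $\psi_i(0)=0$, $\psi_i''<0$ and $\psi_i'(1)=1$. By a diagonal argument, (A.10) holds for this $\psi$ along a sequence of admissible markets. Maximizers converge whenever the limiting maximizer is unique.

Put $t=\psi(R)/R-1$. For $R>0$, the limiting insurer has the unique optimum $s=1+1/t$. Its profit is $\pi(R)=Rte^{-1-1/t}$, and welfare is $(2+1/t)\pi(R)$.

*Sharpness in (i).* Take $\psi(R)=(1+t)R$. The best mandate gives welfare $(1+2t)e^{-1-1/t}$. Contracts with $R=1$ and $s$ just above $1/t$ are strictly profitable, and their welfare is arbitrarily close to $(1+t)e^{-1/t}$. Their claim frequencies tend to $0$ along the approximating sequence. The ratio of the two welfare levels tends to $1/e$ as $t\to0$.

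*Part (ii).* For small $t_1>0$, put $R_0=2t_1e^{1-1/t_1}<t_1$. Let $\psi$ interpolate linearly between $(0,0)$, $(R_0,2R_0)$ and $(1,1+t_1)$. It is concave with slopes above $1$, and $\pi(R_0)=2\pi(1)$.

The function $\pi$ is linear on $[0,R_0]$. It is convex on $[R_0,1]$, being a maximum of affine functions there. So $R_0$ is its unique maximizer, and unregulated welfare is $3\pi(R_0)=6\pi(1)$. The mandate $R=1$ gives $(2+1/t_1)\pi(1)$. The ratio is unbounded as $t_1\to0$, and the claim frequencies tend to $0$ along each approximating sequence. □

## Appendix B. The Two-Parameter Beta Distribution

Throughout this appendix, $n=\alpha+\beta$.

### B.1. Convexity of the Average Probability of Damage

**Proof of Proposition 1** — By Lemma 3(ii),

$$\theta\bar\theta A'=hm=(nA-\alpha)(A-\theta).$$

Differentiating twice gives

$$\theta\bar\theta A'''+\big[2(1-2\theta)-\chi-h\big]A''=2A'\,(nA'-n+1).$$

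Put $B=nA'-n+1$ and $N=(\theta\bar\theta)^2Q/h$. The equation becomes

$$(NB')'=\frac{2nNA'}{\theta\bar\theta}\,B,\tag{B.1}$$

in which the coefficient of $B$ is positive.

Since $\alpha>1$, we have $A'\to0$ at $0$, so $B(0^+)=1-n<0$. At $1$, we have $h\to\beta$ and $m/\bar\theta\to1/(\beta+1)$, so $B(1^-)=(1-\alpha)/(\beta+1)<0$.

Suppose that $B$ has a nonnegative interior maximum. A positive maximum contradicts (B.1), which gives $B''>0$ there. A zero maximum gives $B=B'=0$ at that point, and hence $B\equiv0$ by uniqueness for linear differential equations. This is also impossible. So $B<0$, and $NA''$ is strictly decreasing.

If $A''\le0$ at some point, then $NA''$ stays below a negative constant near $1$. Since $N=O(\bar\theta^2)$, this forces $A'\to-\infty$, contradicting $A'>0$. □

### B.2. The Welfare Inequality for All Beta Distributions

**Proof of Lemma 4 in case (a)** — Let $\widetilde{\mathbb E}$ be expectation under the density proportional to $\bar xf(x)$ on $[\theta,1]$. Define

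$$V=\frac{z(x)}{z(\theta)},\qquad \zeta=\widetilde{\mathbb E}[1/V],\qquad Y=\frac{\zeta}{1-\zeta},\qquad \varrho=\frac{m}{A\bar\theta}\in(0,1),\qquad \varepsilon=\frac{hm}{A\bar A}.$$

In log-odds, this density is proportional to $x^\alpha\bar x^{\beta+1}$. Its logarithmic derivative $\alpha-(n+1)x$ is decreasing, so it is log-concave. Its value at the threshold is $\kappa=h\bar\theta/\bar A$.

*Claim 1: $\varrho Y\le1$.*

The survival function $S$ of $\ln V$ is log-concave, since its density is. We have

$$\int_0^\infty e^tS(t)\,dt=\widetilde{\mathbb E}[V]-1=\frac{A\bar\theta}{\bar A\theta}-1=\frac{\varrho}{1-\varrho}.$$

The function $S_0(t)=e^{-t/\varrho}$ gives the same integral. Since $\ln(S/S_0)$ is concave and vanishes at $0$, there is $t_0$ such that $S\ge S_0$ before $t_0$ and $S\le S_0$ after it. Thus

$$\int_0^\infty(e^{-t}-e^{t-2t_0})(S-S_0)\,dt\ge0.$$

It follows that $1-\zeta=\int_0^\infty e^{-t}S\ge\int_0^\infty e^{-t}S_0=\varrho/(1+\varrho)$, which is the claim.

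*Claim 2: $(1-\varepsilon)Y\le\chi-\theta+\varepsilon A$.*

Integration by parts in log-odds gives

$$\widetilde{\mathbb E}[\alpha-(n+1)x]=-\kappa,\qquad \widetilde{\mathbb E}\big[(\alpha-1-(n+1)x)/V\big]=-\kappa .$$

The first identity says that $(n+1)\widetilde{\mathbb E}[\bar x]=\beta+1-\kappa$. Insert this in the second, using $x/V=z\bar x$ and $h=\beta A-\alpha\bar A$. The result is

$$(1-\alpha)\zeta=\Theta-\alpha,\qquad\text{where }\Theta=\beta A/\bar A-(\beta+1)z .$$

Consequently $(1-\Theta)Y=\Theta-\alpha$. Direct substitution from Lemma 3(ii) also gives

$$1-\varepsilon=\bar\theta(1-\Theta+\alpha\varrho),\qquad \chi-\theta+\varepsilon A=\beta m/\bar A-\theta=\bar\theta\,\Theta .$$

By Claim 1, $(1-\varepsilon)Y=\bar\theta(\Theta-\alpha+\alpha\varrho Y)\le\bar\theta\,\Theta$, as required.

*Claim 3: if $q\ge A$, then $K/D\le q\bar q/(q+Y)<J$.*

By (11), $K/D\le(q\bar q-hk)/(\chi+k)$. The first inequality therefore follows from

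$$Y+\theta-\chi\le h\Big(\frac{q-\theta}{\bar q}+Y\,\frac{q-\theta}{q\bar q}\Big).$$

The right side increases with $q$, and at $q=A$ the inequality is Claim 2.

For the second inequality, (A.3) holds with equality, so

$$J=\bar q\,\mathbb E\Big[1-\frac{V^{-1}}{q+\bar qV^{-1}}\Big].$$

The integrand increases with $x$. Reweighting by the decreasing function $\bar x$ can therefore only lower its mean. The integrand is also strictly convex in $V^{-1}$. Jensen's inequality under $\widetilde{\mathbb E}$ gives

$$J>\bar q\Big(1-\frac{\zeta}{q+\bar q\zeta}\Big)=\frac{q\bar q}{q+Y}.$$

Claim 3 proves (13). Finally, Lemma 2(iv) holds with equality and its right side is concave in $\Delta$. Hence $J\le q\bar q/(w+k)$, and Claim 3 also proves (14). □

## References

[1] G. Aggarwal, G. Goel, A. Mehta. Efficiency of (revenue-)optimal mechanisms. *Proceedings of the ACM Conference on Electronic Commerce*, 2009.

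[2] R. E. Barlow, F. Proschan. *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

[3] D. Besanko, S. Donnenfeld, L. J. White. Monopoly and quality distortion: effects and remedies. *Quarterly Journal of Economics* 102, 1987.

[4] Y. Braouezec, J. Cagnol. Theoretical foundations of community rating by a private monopolist insurer: framework, regulation, and numerical analysis. arXiv:2309.15269, 2023.

[5] H. Chade, E. Schlee. Optimal insurance with adverse selection. *Theoretical Economics* 7, 2012.

[6] D. Gottlieb, C. Sandmann. Imperfect competition in markets with adverse selection. arXiv:2612.32126, 2026.

[7] N. Hendren. Private information and insurance rejections. *Econometrica* 81, 2013.

[8] J. Hartline, V. Mirrokni, M. Sundararajan. Optimal marketing strategies over social networks. *Proceedings of the International World Wide Web Conference*, 2008.

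[9] Y. J. Levy, A. Veiga. Optimal contract regulation in selection markets. *American Economic Journal: Microeconomics*, 2025.

[10] N. Mahoney, E. G. Weyl. Imperfect competition in selection markets. *Review of Economics and Statistics* 99, 2017.

[11] M. R. Sampford. Some inequalities on Mill's ratio and related functions. *Annals of Mathematical Statistics* 24, 1953.

[12] E. Sheshinski. Price, quality and quantity regulation in monopoly situations. *Economica* 43, 1976.

[13] A. M. Spence. Monopoly, quality, and regulation. *Bell Journal of Economics* 6, 1975.

[14] J. E. Stiglitz. Monopoly, non-linear pricing and imperfect information: the insurance market. *Review of Economic Studies* 44, 1977.

[15] A. Veiga, E. G. Weyl. Product design in selection markets. *Quarterly Journal of Economics* 131, 2016.

[16] D. Zou. Regulating a monopolist through capacity control. arXiv:2610.07189, 2026.
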